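# Online Learning of Rectangles at the Optimal Noise Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study proper learning of axis-parallel boxes in $\{1,\dots,n\}^d$ from counterexamples, some of which are false. Auer (1993) showed that boxes are learnable if and only if the fraction $r$ of false counterexamples is below $1/(d+1)$, and gave a polynomial-time algorithm for $r<1/(2d+1)$. We close this gap. At noise rate $r=(1-\varepsilon)/(d+1)$, our deterministic algorithm receives
$$O\!\left(\frac{d^2}{\varepsilon^2}\log\Big(1+\frac{\varepsilon n}{d}\Big)\right)$$
counterexamples and runs in time polynomial in $d$, $\log n$ and $1/\varepsilon$. It does not need to know $r$. We prove a matching lower bound for all $d,n\ge2$ and all $\varepsilon\in(0,1]$. We also consider a teacher who may give $E$ false counterexamples in total. Here the optimal number of counterexamples is $(d+1)E$ plus a remainder, which we determine up to absolute constants for every $E$. The same algorithm attains all of these bounds.

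**Keywords:** Equivalence queries, Proper learning, Adversarial noise, Closure algorithm, Online learning

## 1 Introduction

Learning from counterexamples is one of the basic models of online learning (Angluin, 1988). A learner proposes a hypothesis, a teacher returns a point on which it is wrong, and the learner tries again. The learner is *proper* if all of its hypotheses belong to the target class. We study this model for axis-parallel boxes with $d$ attributes, each taking $n$ values. Since a box is described by $O(d\log n)$ bits, an efficient learner should run in time polynomial in $d$ and $\log n$.

Consider, for example, an operator who publishes an acceptable range for each of $d$ measurements. She revises the ranges whenever an item is reported to have been wrongly accepted or rejected. The published rule must always be a list of ranges, and some reports are mistaken. A complaint about an accepted item does not say which range is too wide, and it may be that none is. How many mistaken reports can she tolerate, and how many revisions does she need?

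Auer (1993) answered the first question for learners with unlimited computation. Finitely many counterexamples suffice exactly when the fraction of false ones is below $1/(d+1)$. His polynomial-time algorithm requires the fraction to be below $1/(2d+1)$. The extended closure algorithm of Auer and Cesa-Bianchi (1998) reaches the optimal rate, but it can need $\Omega(dn)$ counterexamples even without noise, which is exponential in $\log n$. As far as we know, it has remained open whether boxes can be learned efficiently when
$$\frac1{2d+1}\le r<\frac1{d+1}.$$

We show that they can, and we determine how many counterexamples are needed. Our algorithm is the extended closure algorithm with one change: it moves each positive example outwards before storing it. This may turn a true example into a false one. We choose the distances so that this happens a bounded number of times over the entire run, however often the teacher lies. The teacher's lies are therefore never amplified, and the optimal noise rate is preserved.

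Section 2 defines the problem and reviews the closure algorithm. Section 3 presents our algorithms, the upper and lower bounds, and the ideas behind them. The Appendix contains complete proofs.

### Related Work

Chen and Maass (1994) gave the first efficient proper learner for boxes. It receives $O(d^2\log n)$ counterexamples in the absence of noise, using a separate error-tolerant search for each of the $2d$ sides. We also keep a separate record for each side. In addition to the results above, Auer (1993) proved a noise-free lower bound of $\Omega(d^2\log n/\log d)$ for large $n$. Maass and Warmuth (1998) learn boxes efficiently with $O(d\log n)$ mistakes, by an algorithm that also tolerates noise, but their hypotheses are not boxes.

The closure algorithm predicts with the smallest concept containing the positive examples (see Helmbold et al., 1990). The rule of deleting a small set of stored examples after a negative counterexample, and the argument that charges each deletion to a false example, are due to Auer and Cesa-Bianchi (1998). We use both. Multiplicative weights are standard in prediction and in searching with lies (Rivest et al., 1980; Littlestone and Warmuth, 1994; Cesa-Bianchi et al., 1996). The one-dimensional part of our lower bound is a weight argument of this kind.

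For general classes, proper learning from true counterexamples is governed by the Littlestone dimension and the dual Helly number (Balcázar et al., 2002; Hanneke et al., 2021). These general results do not provide polynomial-time algorithms. More recently, Braverman et al. (2026) studied teachers whose choice of counterexample is restricted, and Alon et al. (2026) studied learning rankings from counterexamples. Our teacher is unrestricted, apart from the amount of noise.

## 2 Problem Setup

We first describe the protocol and the closure algorithm, and then define two measures of complexity under noise. Throughout, $d,n\ge2$, $[n]=\{1,\dots,n\}$, and $\log$ is to base 2. All constants hidden in asymptotic notation are absolute.

### 2.1 Learning Boxes from Counterexamples

A *box* is either the empty set or a product of $d$ intervals of $[n]$. For $S\subseteq[n]^d$, let $\operatorname{box}(S)$ be the smallest box containing $S$.

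On round $t$, a deterministic learner proposes a box $H_t$, based on the previous rounds. The teacher sees $H_t$ and returns a point $x_t\in[n]^d$.

- If $x_t\notin H_t$, the counterexample is *positive*: it claims that $x_t$ is in the target.
- If $x_t\in H_t$, the counterexample is *negative*: it claims that $x_t$ is not in the target.

A *run* of length $T$ consists of $T$ such rounds. For a box $B$, let $\operatorname{err}(B)$ be the number of claims in the run that are false when the target is $B$.

The teacher may lie even when the hypothesis is correct. A bound on $T$ in terms of $\operatorname{err}(B)$ is therefore also a mistake bound for online classification of arbitrary labelled sequences, obtained by updating the learner only on its mistakes.

### 2.2 The Closure Algorithm

The extended closure algorithm keeps a set $S$ of points, initially empty, and proposes $\operatorname{box}(S)$. It adds each positive counterexample to $S$. On a negative counterexample $z$, it applies the following rule.

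> **Deletion rule.** Remove from $S$ an inclusion-minimal subset $D$ with $z\in\operatorname{box}(D)$.

For instance, let $S=\{(1,4),(3,1),(5,5)\}$ and $z=(2,2)$. The rule removes $(1,4)$ and $(3,1)$. No box contains these two points and excludes $z$, so one of the three examples is false.

The next theorem specialises the result of Auer and Cesa-Bianchi (1998) to boxes. We prove it in Appendix A, since we need the argument in a more general form.

**Theorem 1.** *Every run of the extended closure algorithm satisfies $T\le(d+1)\operatorname{err}(B)+2dn$ for every box $B$.*

### 2.3 Noise Models

1. **A bounded number of lies.** For an integer $E\ge0$, let $M(E)$ be the smallest number such that some learner guarantees $T\le M(E)$ on every run with $\min_B\operatorname{err}(B)\le E$.

2. **A bounded fraction of lies.** For $r\ge0$, let $Q(r)$ be the smallest number such that some learner guarantees $T\le Q(r)$ on every run with $\min_B\operatorname{err}(B)\le rT$. Set $Q(r)=\infty$ if there is no such number.

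Neither definition restricts computation, and the learner may depend on $E$ or $r$. Our upper bounds hold for every run. They therefore also apply to weaker teachers, such as one who must accept a correct hypothesis or respect the noise rate on every prefix.

## 3 Algorithms & Theoretical Results

Our bounds are expressed through the functions
$$\phi(\varepsilon)=\frac{d^2}{\varepsilon}\log\Big(1+\frac{\varepsilon n}{d}\Big),\qquad G(E)=\inf_{0<\varepsilon\le1}\big\{\varepsilon dE+\phi(\varepsilon)\big\}.\tag{1}$$
Table 1 compares the results with earlier work.

| | Noise rates | Counterexamples | Time polynomial in $\log n$ |
|---|---|---|---|
| Auer (1993) | $r<\frac1{2d+1}$ | $\operatorname{poly}\big(d,\log n,\frac1{1-(2d+1)r}\big)$ | yes |
| Auer and Cesa-Bianchi (1998) | $r<\frac1{d+1}$ | $O(dn/\varepsilon)$ | no |
| Algorithm 2 | $r<\frac1{d+1}$ | $O(\phi(\varepsilon)/\varepsilon)$ | yes |
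| Every learner | $r<\frac1{d+1}$ | $\Omega(\phi(\varepsilon)/\varepsilon)$ | – |

*Table 1: Proper learning of boxes at noise rate $r$, where $\varepsilon=1-(d+1)r$. The last two rows are Theorem 5.*

### 3.1 Learning with a Known Noise Level

A *side* is a pair $(i,+)$ or $(i,-)$ with $i\in[d]$. Algorithm 1 keeps a weight for every value on every side. It stretches each positive counterexample along one coordinate until the values covered have total weight at least one. The values that it passes over become heavier, so later stretches through the same region are shorter.

> **Algorithm 1: Stretched closure**, with parameter $\eta\in(0,1]$
>
> Set $S=\emptyset$. Set $w_s(v)=\min\{1,d/(\eta n)\}$ for every side $s$ and every $v\in[n]$.
>
> On each round, propose $\operatorname{box}(S)$ and receive $x$. If $x$ is negative, apply the deletion rule. If $x$ is positive, proceed as follows.
>
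> 1. Choose a side $s=(i,+)$ with $x_i>y_i$ for all $y\in S$, or a side $s=(i,-)$ with $x_i<y_i$ for all $y\in S$. The remaining steps are written for $(i,+)$. For $(i,-)$, reverse the order of $[n]$.
> 2. Let $u$ be the smallest value in $\{x_i,\dots,n\}$ with $\sum_{v=x_i}^{u}w_s(v)\ge1$. If there is none, let $u=n$.
> 3. Multiply $w_s(v)$ by $1+\eta$ for every $v$ with $x_i\le v<u$.
> 4. Replace the $i$th coordinate of $x$ by $u$, and add the resulting point to $S$.

A side as in step 1 exists because $x\notin\operatorname{box}(S)$. When $S$ is empty, every side qualifies. Deletions do not change the weights.

As an example, suppose that $\eta=1$, all weights are $1/100$, and $n\ge400$. A point with $x_i=301$ is stretched to $400$. If it is deleted and the same example is stretched on the same side again, it goes to $350$, and the next time to $325$. Thus $\eta=1$ resembles bisection, while a smaller $\eta$ shortens the steps more slowly.

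**Theorem 2.** *Every run of Algorithm 1 satisfies, for every box $B$,*
$$T\le(d+1)\operatorname{err}(B)+\eta T+9\phi(\eta).$$

In particular, at noise rate $r=(1-\varepsilon)/(d+1)$, the choice $\eta=\varepsilon/2$ gives $T\le36\,\phi(\varepsilon)/\varepsilon$.

### 3.2 Learning with an Unknown Noise Level

We remove the parameter by restarting with decreasing values of $\eta$. Once $\eta$ is of order $d/n$, stretching no longer helps.

> **Algorithm 2: Stretched closure with restarts**
>
> For epochs $j=0,1,2,\dots$, let $\eta_j=4^{-j}$.
>
> - If $\eta_jn/d\ge8$, run a fresh copy of Algorithm 1 with parameter $\eta_j$ for $T_j=(d/\eta_j)^2\lceil\log(1+\eta_jn/d)\rceil$ rounds.
> - Otherwise, run a fresh copy of the extended closure algorithm on all remaining rounds.

**Theorem 3.** *There is an absolute constant $C$ such that every run of Algorithm 2 satisfies, simultaneously for all boxes $B$ and all $\varepsilon\in(0,1]$,*
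$$T\le(1+\varepsilon)(d+1)\operatorname{err}(B)+C\phi(\varepsilon).$$
*Round $t$ takes time polynomial in $d$, $\log n$ and $t$.*

### 3.3 Optimality

Our next result shows that the trade-off in Theorem 3 cannot be improved, even by a learner that knows the number of lies.

**Theorem 4.** *There are absolute constants $c,C>0$ such that, for all $d,n\ge2$ and all integers $E\ge0$,*
$$(d+1)E+c\,G(E)\;\le\;M(E)\;\le\;(d+1)E+C\,G(E).$$
*Algorithm 2 attains the upper bound.*

If $n\le d$, then $G(E)=\Theta(dn)$. If $n\ge d$, there are three regimes, verified in Appendix B.1:
$$G(E)=\begin{cases}\Theta\big(d^2\log(1+n/d)\big)&\text{if }E\le d\log(1+n/d),\\[3pt]\Theta\Big(d^{3/2}\sqrt{E\log\big(1+\tfrac{n^2}{dE}\big)}\Big)&\text{if }d\log(1+n/d)\le E\le n^2/d,\\[3pt]\Theta(dn)&\text{if }E\ge n^2/d.\end{cases}\tag{2}$$

We can now answer the question from the introduction.

**Theorem 5.** *Let $d,n\ge2$, $\varepsilon\in(0,1]$ and $r=(1-\varepsilon)/(d+1)$. Then*
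$$Q(r)=\Theta\!\left(\frac{d^2}{\varepsilon^2}\log\Big(1+\frac{\varepsilon n}{d}\Big)\right).$$
*Algorithm 2 attains this bound without knowing $r$, in total time polynomial in $d$, $\log n$ and $1/\varepsilon$.*

### 3.4 Proof Sketches & Discussion

Each deletion disposes of at most $d+1$ examples, counting the negative one, and at least one of them is false. This accounts for the term $(d+1)\operatorname{err}(B)$. The closure algorithm is slow only because many examples may remain in $S$.

Stretching makes $S$ small, at the price of creating false examples, and the weights control both effects. A true example becomes false only when it is stretched past an endpoint of the target. The weight of that endpoint then grows by a factor $1+\eta$, and once it reaches one the endpoint is never passed again. Meanwhile, the stored points of each side occupy disjoint intervals, all but one of weight at least one. Each positive example adds less than $\eta$ to the total weight. Up to an additive term, only an $\eta$ fraction of the positive examples can therefore remain in $S$.

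It matters that we store whole points. A method that treats the $2d$ sides separately naturally undoes one positive example per side after a negative example, which leads to the constant $2d+1$. A stored point, although stretched on only one side, is evidence about all sides. This is why deleting $d$ points suffices.

For the lower bound, the teacher constructs $d+1$ boxes whose errors sum to substantially less than $T$. The basic tool is a one-dimensional search with lies, in which the responder can ensure that some position has $g$ more right answers than wrong ones. We embed this search in a couple of coordinates, along an antidiagonal, so that both possible answers are positive counterexamples. In each phase, all remaining couples play such a game. Only the last couple to finish is needed to explain the negative examples of the phase, and the others are reused. When $n$ is large compared with $d$, this collects the advantage $g$ from $\Theta(d^2)$ games.

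## 4 Conclusion

Boxes can be learned properly in polynomial time at every noise rate at which they can be learned properly at all. A single algorithm achieves the optimal order of counterexamples at every such rate. Under a budget of $E$ lies, it achieves the exact term $(d+1)E$ and the optimal order of the remainder.

The teacher in our lower bound succeeds against every sequence of hypotheses, but identifies the target only at the end of the run. We have not determined the complexity for randomised learners facing a target fixed in advance. Another question is whether stretching reaches the optimal noise rate for polytopes with other prescribed facet directions, where moving a point affects several facets at once.

# Appendix

Appendix A analyses the deletion rule and proves Theorem 1. Appendix B collects properties of $\phi$ and studies a one-dimensional search game. Appendix C proves the upper bounds, and Appendix D proves their optimality.

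## A Properties of the Deletion Rule and Proof of Theorem 1

The first lemma is a known fact about boxes.

**Lemma 6.** *If $D$ is inclusion-minimal with $z\in\operatorname{box}(D)$, then $|D|\le d$.*

*Proof.* We have $z\in\operatorname{box}(D)$ if and only if each of the $2d$ conditions "$y_i\le z_i$" and "$y_i\ge z_i$" is satisfied by some $y\in D$. By minimality, each point of $D$ is the only point of $D$ satisfying some condition. Suppose that $|D|>d$. Then two distinct points are the sole witnesses of the two conditions of one coordinate $i$. Since $d\ge2$, there is a third point $y\in D$. It satisfies neither $y_i\le z_i$ nor $y_i\ge z_i$, which is impossible. ∎

Now consider any learner that starts with $S=\emptyset$, proposes $\operatorname{box}(S)$, uses the deletion rule, and inserts one new point $x'$ for each positive counterexample $x$. Call an insertion *spoiled* for $B$ if $x\in B$ but $x'\notin B$. Let $\operatorname{sp}(B)$ be the number of spoiled insertions. A point that is deleted and later inserted again counts as a separate insertion.

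**Lemma 7.** *Let $S$ be the stored set at the end of a run of such a learner. For every box $B$,*
$$T\le(d+1)\big(\operatorname{err}(B)+\operatorname{sp}(B)\big)+|S|.$$

*Proof.* Let $P$ and $N$ be the numbers of positive and negative counterexamples. Consider a negative counterexample $z$ with deleted set $D$. If $z\in B$, then $z$ is false. If $z\notin B$, then $D$ contains a point outside $B$, since otherwise $z\in\operatorname{box}(D)\subseteq B$. That point came from a false positive counterexample or from a spoiled insertion. Each insertion is deleted at most once, so $N\le\operatorname{err}(B)+\operatorname{sp}(B)$.

By Lemma 6, $P\le dN+|S|$. Hence $T=P+N\le(d+1)N+|S|$. ∎

**Proof of Theorem 1.** Here $x'=x$, so $\operatorname{sp}(B)=0$. Assign each inserted point a side, as in step 1 of Algorithm 1. Points that are stored at the same time and have the same side $(i,\pm)$ have distinct $i$th coordinates. Thus $|S|\le2dn$, and Lemma 7 gives the claim. ∎

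## B Some Intermediate Results

### B.1 Properties of $\phi$ and $G$

**Lemma 8.** *Let $\varepsilon\in(0,1]$ and $\rho=\varepsilon n/d$.*

1. *$\phi(\varepsilon)$ is decreasing in $\varepsilon$, and $\varepsilon\phi(\varepsilon)$ is increasing. In particular, $\phi(\varepsilon/a)\le a\phi(\varepsilon)$ for $a\ge1$.*
2. *$2d\le d\min\{n,d/\varepsilon\}\le\phi(\varepsilon)\le2dn$.*
3. *If $\rho\ge8$, then $\phi(\varepsilon/4)\ge2\phi(\varepsilon)$. If $\rho<8$, then $\phi(\varepsilon)\ge3dn/8$.*

*Proof.* We have $\phi(\varepsilon)=dn\log(1+\rho)/\rho$ and $\varepsilon\phi(\varepsilon)=d^2\log(1+\rho)$, which gives part 1. Part 2 follows from $\min\{1,\rho\}\le\log(1+\rho)\le2\rho$. For part 3, use $(1+\rho/4)^2\ge1+\rho$ when $\rho\ge8$, and $\log(1+\rho)/\rho\ge(\log9)/8$ when $\rho<8$. ∎

The two terms in the definition of $G$ are monotone in opposite directions. Hence, for every $\varepsilon\in(0,1]$,
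$$\min\{\varepsilon dE,\phi(\varepsilon)\}\le G(E)\le\varepsilon dE+\phi(\varepsilon),\qquad\text{and}\qquad\phi(1)\le G(E)\le2dn.\tag{3}$$
The last inequality follows by letting $\varepsilon\to0$. If $n\le d$, then $\phi(1)\ge dn$, so $G(E)=\Theta(dn)$.

For $n\ge d$, the first and third cases of (2) follow from (3) with $\varepsilon=1$ and $\varepsilon=d/n$ respectively. In the second case, let $A=n^2/(dE)$, so that $1\le A\le(n/d)^2$. Take $\varepsilon=\sqrt{d\log(1+A)/(2E)}$, which is at most 1. Then $\varepsilon n/d=\sqrt{A\log(1+A)/2}$, and so $\log(1+\varepsilon n/d)=\Theta(\log(1+A))$. Both $\varepsilon dE$ and $\phi(\varepsilon)$ are therefore of order $d^{3/2}\sqrt{E\log(1+A)}$.

### B.2 A Search Game with Lies

The game is played on cells $1,\dots,K$ for $L$ steps. At each step a searcher names a cell $q$, and a responder answers "larger" or "smaller". The answer "larger" is *right* for the cells $\theta>q$, and "smaller" is right for the cells $\theta<q$. An answer is *wrong* for all other cells. In particular, both answers are wrong for $q$.

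Call a triple $(K,L,g)$ of positive integers *achievable* if the responder can ensure, against every searcher, that some cell has at most $(L-g)/2$ wrong answers after $L$ steps. Such a cell then also exists after every earlier step, since counts of wrong answers never decrease.

**Lemma 9.**

1. *If $K\ge2^g$, then $(K,g,g)$ is achievable.*
2. *If $K$ is even, $\lambda\in(0,1]$ and $e^{\lambda g}\le\lambda K/16$, then $(K,\lceil5g/\lambda\rceil,g)$ is achievable.*

*Proof.* For part 1, the responder chooses the answer that is right for more of the cells with no wrong answer so far. If there were at least $2^j$ such cells, with $j\ge1$, then at least $\lceil(2^j-1)/2\rceil=2^{j-1}$ remain.

For part 2, divide the cells into $k=K/2$ blocks $\{2p-1,2p\}$. Each block has a score $\sigma_p$, initially zero. The score increases by one when an answer is right for both cells of the block, and decreases by one otherwise. Let $W=\sum_pe^{\lambda\sigma_p}$.

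Until some score reaches $g$, the responder chooses the answer that maximises the next value $W'$ of $W$. Let $\omega$ be the term of $W$ belonging to the block that contains $q$. This block loses a point under either answer. Every other block gains a point under one answer and loses a point under the other. Averaging over the two answers gives
$$W'\ge(W-\omega)\cosh\lambda+\omega e^{-\lambda}=W\cosh\lambda-\omega\sinh\lambda.$$
We have $\cosh\lambda\ge1+\lambda^2/2$, $\sinh\lambda\le2\lambda$ and $\omega\le e^{\lambda g}\le\lambda k/8$. So whenever $W\ge k$,
$$W'\ge(1+\lambda^2/2)W-\lambda^2k/4\ge(1+\lambda^2/4)W\ge e^{\lambda^2/5}W.$$
Initially $W=k$, so this holds at each of these steps by induction. If no score has reached $g$ after $t$ steps, then $ke^{\lambda^2t/5}\le W<ke^{\lambda g}$, and hence $t<5g/\lambda$. Some block $p$ therefore reaches score $g$ at a step $t_0\le L=\lceil5g/\lambda\rceil$. At that time, each of its cells has at most $(t_0-g)/2$ wrong answers.

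From then on, the responder answers "larger" if $q\le2p-1$, and "smaller" otherwise. Each such answer is right for at least one cell of block $p$. One of these two cells thus receives at most $(L-t_0)/2$ further wrong answers, and at most $(L-g)/2$ in total. ∎

## C Proofs of Results in Sections 3.1 and 3.2

### C.1 Proof of Theorem 2

Write $\phi=\phi(\eta)$ and $\rho=\eta n/d$. We describe the argument for sides $(i,+)$; the sides $(i,-)$ are symmetric. The *track* of an insertion is the interval $\{x_i,\dots,u\}$, and its *skipped* values are $x_i,\dots,u-1$. By the choice of $u$, the skipped values have total weight less than one before step 3. The track has total weight at least one, unless it ends at $n$.

**Bounding the spoiled insertions.** We first bound the number of times that a fixed value is skipped on a fixed side. If $\rho\le1$, all weights equal one and nothing is skipped. Otherwise the initial weight is $1/\rho$. A value that is skipped $k\ge1$ times had weight less than one before its last skip, so $(1+\eta)^{k-1}<\rho$. Since $1+\eta\ge2^\eta$,
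$$k\le1+\frac{\log\rho}{\eta}\le\frac{\log(2\rho)}{\eta}\le\frac{2\log(1+\rho)}{\eta}=\frac{2\phi}{d^2}.$$

If $B$ is empty, no insertion is spoiled. Otherwise, let $\beta_i$ be the upper endpoint of $B$ in coordinate $i$. An insertion on side $(i,+)$ changes only coordinate $i$. If it is spoiled, then $x_i\le\beta_i<u$, so $\beta_i$ is skipped. Summing over the $2d$ sides,
$$\operatorname{sp}(B)\le4\phi/d.\tag{4}$$

**Bounding the stored set.** Consider two points of the final set $S$ that were inserted on the same side $(i,+)$. The earlier point $y$ was in $S$ when the later counterexample $x$ arrived, so $x_i>y_i$ by step 1. The earlier track ends at $y_i$ and the later track starts at $x_i$. The tracks are therefore disjoint.

On each side, at most one of these disjoint tracks ends at the boundary. Every other one still has weight at least one at the end of the run, because weights never decrease. Hence $|S|$ is at most $2d$ plus the final total weight over all sides. The initial total weight is $2d\min\{n,d/\eta\}$, and each execution of step 3 adds less than $\eta$. By Lemma 8(2),
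$$|S|\le2d+2d\min\{n,d/\eta\}+\eta T\le3\phi+\eta T.\tag{5}$$

Substituting (4) and (5) into Lemma 7, and using $4(d+1)/d\le6$, proves the theorem. ∎

### C.2 Proof of Theorem 3

**Number of counterexamples.** Fix $B$ and write $\phi_j=\phi(\eta_j)$. Define the *excess* of a set of rounds as its size minus $d+1$ times the number of its counterexamples that are false for $B$. The excess is additive over epochs.

An epoch that uses Algorithm 1 has $\phi_j\le\eta_jT_j\le2\phi_j$. By Theorem 2, its excess is at most $11\phi_j$, whether or not the epoch is completed. An epoch that uses the extended closure algorithm has excess at most $2dn\le11\phi_j$, by Theorem 1 and Lemma 8(3).

Suppose that the run ends in epoch $j$. By Lemma 8(3), $\phi_{l+1}\ge2\phi_l$ for all $l<j$. Therefore
$$T-(d+1)\operatorname{err}(B)\le22\phi_j.\tag{6}$$
Let $\delta=\varepsilon/176$. If $\eta_j\ge\delta/4$, then $\phi_j\le\phi(\varepsilon/704)\le704\,\phi(\varepsilon)$, and (6) proves the claim with $C=22\cdot704$.

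Otherwise, $j\ge1$ and $\eta_{j-1}<\delta$. Since epoch $j-1$ was completed,
$$\phi_j\le4\phi_{j-1}\le4\eta_{j-1}T_{j-1}\le4\delta T.$$
Then (6) gives $(1-\varepsilon/2)T\le(d+1)\operatorname{err}(B)$. The claim follows because $(1-\varepsilon/2)^{-1}\le1+\varepsilon$.

**Running time.** After $t$ rounds, $|S|\le t$. To apply the deletion rule, choose one witness for each of the $2d$ conditions in Lemma 6, and discard redundant points one at a time.

Each $w_s$ is piecewise constant with at most $2t+1$ pieces, which we store as a list. Step 2 requires a scan of this list and one division, and step 3 creates at most two new pieces. In epoch $j$, every weight equals $\frac{d}{\eta_jn}(1+\eta_j)^k$ for some $k\le t$, and $j=O(\log(t+1))$. All arithmetic can thus be done exactly, on rationals whose bit length is polynomial in $t$, $\log d$ and $\log n$. ∎

## D Proofs of Results in Section 3.3

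### D.1 From the Search Game to Boxes

Let $m=\lfloor d/2\rfloor$.

**Lemma 10.** *Let $(K,L,g)$ be achievable. Let $J$ be an integer with $0\le J\le m$ and $2KJ+2\le n$. Then, for every integer $E\ge J(L-g)/2$,*
$$M(E)\ge(d+1)E+d+\frac{gJd}{4}.$$

*Proof.* Write $\kappa=(L-g)/2$. Let $p(i,v)$ be the point with $i$th coordinate $v$ and all other coordinates 1. For $j\in[J]$ and $q\in[K]$, define
$$v_j(q)=2K(j-1)+2q.$$

**Step 1: The teacher.** Group the first $2m$ coordinates into $m$ *couples*. At any time, a coordinate either belongs to a *live* couple, or is *retired* and has a *marker* $\mu_i\in\{2,\dots,n\}$. Initially all couples are live. If $d$ is odd, coordinate $d$ is retired from the start, with marker $n$.

There are $J$ phases. At the start of phase $j$, each live couple begins a new search game, in which the teacher follows the responder's strategy for $(K,L,g)$. A couple is *unfinished* until its game has had $L$ steps.

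Given a hypothesis, let $h$ be the vector of its upper endpoints, with $h=0$ for the empty box. The teacher applies the first of the following rules that is applicable.

- **(R1)** If a retired coordinate $i$ has $h_i<\mu_i$, return $p(i,\mu_i)$.
- **(R2)** If an unfinished couple $(a,b)$ and a cell $q\in[K]$ satisfy $h_a\le v_j(q)$ and $h_b\le v_j(K+1-q)$, play $q$ as the searcher's move in this couple's game. Return $p(a,v_j(q)+1)$ if the answer is "larger", and $p(b,v_j(K+1-q)+1)$ if it is "smaller".
- **(R3)** Return $h$.

Phase $j$ ends when all live couples have finished. The last one to finish, say $(a,b)$, is *selected*. Let $\theta_j$ be a cell with at most $\kappa$ wrong answers in its game. The couple is retired with markers
$$\mu_a=v_j(\theta_j),\qquad\mu_b=v_j(K+1-\theta_j).\tag{7}$$
After phase $J$, or immediately if $J=0$, all remaining coordinates are retired with marker $n$. The teacher then continues with (R1) and (R3).

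Rules (R1) and (R2) return points of $[n]^d$ outside the hypothesis, so these are positive counterexamples. One of these two rules always applies to the empty box. Hence (R3) returns the upper corner of a nonempty hypothesis, which is a negative counterexample.

There are $m-j+1$ live couples in phase $j$. The total number of games is therefore
$$R=\sum_{j=1}^J(m-j+1)\ge\frac{J(m+1)}2\ge\frac{Jd}4.$$
We stop the run after $T=(d+1)E+d+gR$ rounds. It suffices to find a box with at most $E$ errors.

**Step 2: Runs that complete all phases.** For $0\le j\le J$, define a box $A_j$ with all lower endpoints equal to 1. Its upper endpoint in coordinate $i$ is $\mu_i$ if $i$ belongs to a couple selected in one of the phases $1,\dots,j$, and is $n$ otherwise. Thus $A_0=[n]^d$, and $\operatorname{err}(A_0)$ equals the number $N$ of negative counterexamples.

Let $j(i)$ be the number of phases in which coordinate $i$ was live. Let $B_i$ be the box $A_{j(i)}$ with its $i$th upper endpoint lowered from $\mu_i$ to $\mu_i-1$. Let $F_i$ be the number of uses of (R1) on coordinate $i$. We claim that
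$$\operatorname{err}(B_i)\le j(i)\,\kappa+F_i.\tag{8}$$
We check each kind of counterexample.

*Rule (R3).* Consider a negative counterexample $h$ in a phase $j\le j(i)$. The couple $(a,b)$ selected in that phase was still unfinished, and (R2) did not apply with $q=\theta_j$. By (7), $h_a>\mu_a$ or $h_b>\mu_b$, so $h\notin B_i$. For any later negative counterexample, coordinate $i$ is retired and (R1) did not apply. Then $h_i\ge\mu_i$, and again $h\notin B_i$. All negative counterexamples are thus true for $B_i$.

*Rule (R1).* For $i'\ne i$, the upper endpoint of $B_i$ in coordinate $i'$ is $\mu_{i'}$ or $n$. So only the $F_i$ examples on coordinate $i$ are false.

*Rule (R2).* In a phase $j>j(i)$, every live coordinate has upper endpoint $n$ in $B_i$, so these examples are true.

Now let $j\le j(i)$. The values used by (R2) in phase $j$ are at most $2Kj+1$. If a live couple is not selected in this phase, each of its upper endpoints in $B_i$ is either at least $n-1$, or at least $v_{j'}(1)-1$ for some $j'>j$. Both quantities are at least $2Kj+1$, so the examples of this couple are true.

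For the selected couple $(a,b)$, the upper endpoints of $B_i$ are at least $\mu_a-1$ and $\mu_b-1$. If "larger" is right for $\theta_j$, then $\theta_j\ge q+1$, and so $v_j(q)+1\le\mu_a-1$. If "smaller" is right for $\theta_j$, then similarly $v_j(K+1-q)+1\le\mu_b-1$. An example can therefore be false only if the corresponding answer is wrong for $\theta_j$. This happens at most $\kappa$ times in the phase, which proves (8).

Each game involves two coordinates and takes $L$ rounds. Hence $\sum_ij(i)=2R$ and $T=N+\sum_iF_i+LR$. Summing (8),
$$\operatorname{err}(A_0)+\sum_{i=1}^d\operatorname{err}(B_i)\le N+\sum_{i=1}^dF_i+(L-g)R=T-gR=(d+1)E+d.$$
Error counts are integers, so one of these $d+1$ boxes has at most $E$ errors.

**Step 3: Runs that stop during a phase.** Suppose that phase $j\le J$ is still in progress after $T$ rounds. Choose an unfinished couple, and a cell $\theta_j$ with at most $\kappa$ wrong answers so far in its game. Treat this couple as selected, and define $A_j$ using (7).

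The checks in Step 2 apply to $A_j$. Every negative counterexample lies outside it, every example from (R1) lies inside it, and at most $\kappa$ examples from (R2) are false in each phase. Thus $\operatorname{err}(A_j)\le J\kappa\le E$. ∎

### D.2 Proof of Theorem 4

The upper bound follows from Theorem 3 by using $d+1\le2d$ and taking the infimum over $\varepsilon$. For the lower bound, write $X=M(E)-(d+1)E$ and $\nu=n/d$.

**Small domains: $\nu\le1024$.** The triple $(2,1,1)$ is achievable by Lemma 9(1). Apply Lemma 10 with $J=\min\{m,\lfloor(n-2)/4\rfloor\}$. Since $J+1\ge\min\{d/2,n/8\}\ge n/2048$, we obtain
$$X\ge(J+1)d/4=\Omega(dn).$$
By (3), $X=\Omega(G(E))$.

**Large domains: $\nu>1024$.** Take $J=m$, which is at least $d/3$. Let $K$ be the largest even integer with $2Km+2\le n$. Then $K\ge\nu-3\ge\nu/2$. We derive two bounds on $X$.

First, take $L=g=\lfloor\log K\rfloor$, which is at least $\frac12\log(1+\nu)$. Lemmas 9(1) and 10 give, for every $E\ge0$,
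$$X\ge gd^2/12\ge\phi(1)/24.\tag{9}$$

Second, let $\lambda_0=1024/\nu$. For $\lambda\in[\lambda_0,1]$, take
$$g=\Big\lfloor\frac{\ln(\lambda\nu/32)}{\lambda}\Big\rfloor,\qquad L=\lceil5g/\lambda\rceil.$$
Since $\lambda\nu\ge1024$, we have $\ln(\lambda\nu/32)\ge\frac12\ln(\lambda\nu)\ge\frac14\log(1+\lambda\nu)>1$. Hence $g\ge1$ and
$$\frac{\phi(\lambda)}{8d^2}\le g\le\frac{\phi(\lambda)}{d^2}.$$
Moreover, $e^{\lambda g}\le\lambda\nu/32\le\lambda K/16$, so $(K,L,g)$ is achievable by Lemma 9(2). We also have
$$\frac{J(L-g)}2\le\frac d2\cdot\frac{3g}{\lambda}\le\frac{2\phi(\lambda)}{\lambda d}.$$
Lemma 10 therefore shows that, for $\lambda\in[\lambda_0,1]$,
$$\lambda dE\ge2\phi(\lambda)\quad\Longrightarrow\quad X\ge gd^2/12\ge\phi(\lambda)/96.\tag{10}$$

There are now three cases.

1. If $dE\le2\phi(1)$, then $G(E)\le3\phi(1)$, and (9) suffices.
2. If $\lambda_0dE\ge2\phi(\lambda_0)$, then (10) gives $X\ge\phi(\lambda_0)/96=\Omega(dn)$. This suffices by (3).
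3. Otherwise, by continuity, some $\lambda\in(\lambda_0,1)$ satisfies $\lambda dE=2\phi(\lambda)$. Then $G(E)\le3\phi(\lambda)$, and (10) suffices. ∎

### D.3 Proof of Theorem 5

**Upper bound.** Consider a run of Algorithm 2 with $\operatorname{err}(B)\le rT$ for some box $B$. Theorem 3, applied with $\varepsilon/2$, gives
$$T\le(1+\varepsilon/2)(1-\varepsilon)T+C\phi(\varepsilon/2)\le(1-\varepsilon/2)T+2C\phi(\varepsilon).$$
Hence $T\le4C\phi(\varepsilon)/\varepsilon$. This is polynomial in $d$, $\log n$ and $1/\varepsilon$, and by Theorem 3 so is the total running time.

**Lower bound.** Let $c\le1$ be a constant for which the lower bound of Theorem 4 holds. If $\varepsilon>1/2$, then by Lemma 8(1),
$$Q(r)\ge M(0)\ge c\phi(1)\ge c\,\varepsilon\phi(\varepsilon)\ge\frac{c\,\phi(\varepsilon)}{4\varepsilon}.$$

Now let $\varepsilon\le1/2$. Set $a=3/c$ and $E=\lfloor\phi(\varepsilon)/(a^2\varepsilon d)\rfloor$. Consider any $\lambda\in(0,1]$. If $\lambda\ge a\varepsilon$, then $\lambda dE\ge a\varepsilon dE$. If $\lambda<a\varepsilon$, then Lemma 8(1) gives $\phi(\lambda)\ge\phi(\varepsilon)/a\ge a\varepsilon dE$. Thus $G(E)\ge a\varepsilon dE$, and Theorem 4 yields
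$$M(E)\ge(d+1)E+3\varepsilon dE\ge(1+2\varepsilon)(d+1)E.$$
Since $(1-\varepsilon)(1+2\varepsilon)\ge1$, it follows that $E\le rM(E)$.

Every learner has a run of length $M(E)$ on which some box has at most $E$ errors. This run respects the noise rate $r$, so $Q(r)\ge M(E)$. Finally, Lemma 10 with $J=0$ gives
$$Q(r)\ge M(E)\ge d(E+1)\ge\frac{\phi(\varepsilon)}{a^2\varepsilon}.$$
This completes the proof. ∎
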